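# How Much Robustness Can One Hidden Layer Certify? Sharp Limits of the Convex Outer Adversarial Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a perturbation the convex outer adversarial polytope can certify for a ReLU network with one hidden layer, when the width, the weights and the training time are unlimited. Suppose two classes in the $d$-dimensional unit cube are at $\ell_\infty$ distance at least $\Delta$. A truly robust network then exists at every radius below $\Delta/2$. We show that for $d\ge6$ the largest radius that can always be *certified* is $\Theta(\Delta^2/d)$, with absolute constants. Naive interval bounds already attain this radius, so solving the linear program improves the guarantee by at most a constant factor. Low dimensions behave differently. For $2\le d\le5$ the radius is $\Delta^{(d+3)/4}$ up to a factor $\log^{1/4}(2/\Delta)$, and a single pass of the dual network attains it, while interval bounds remain at $\Theta(\Delta^2)$. Above these radii there are separated data distributions on which the zero network is a global minimizer of the robust loss.

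## 1 Introduction

Convex relaxations of a ReLU network can be very loose, but training against a relaxation tends to tighten it. Wong & Kolter (2018), who introduced training against the convex outer adversarial polytope, give two illustrations. They draw randomly labelled points in the unit square at mutual distance at least $0.16$, and certify all of them at radius $0.08$ using four hidden layers. On activity recognition data they train a single hidden layer, and find that the certified error nearly equals the error under attack at every radius they try.

Combining the two experiments suggests a question. Given separated points with arbitrary labels, what radius can one hidden layer certify? Width is no obstacle to robustness itself, because one hidden layer approximates every continuous function. But each unit that changes sign within the perturbation ball adds slack to the relaxation. Additional units therefore bring both expressive power and slack, and it is not clear which effect wins.

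In this paper we answer the question in every dimension, for the three bounds considered by Wong & Kolter: the linear program (LP), the dual network with fixed slopes, and layerwise intervals. If the classes are at distance $\Delta$, the radius that can always be certified scales as follows, up to logarithmic factors.

| Bound | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Exact polytope | $\Delta$ | $\Delta$ | $\Delta$ | $\Delta$ |
| Outer polytope (LP) | $\Delta^{5/4}$ | $\Delta^{3/2}$ | $\Delta^{7/4}$ | $\Delta^2/d$ |
| Dual network | $\Delta^{5/4}$ | $\Delta^{3/2}$ | $\Delta^{7/4}$ | $\Delta^2/d$ |
| Intervals | $\Delta^2$ | $\Delta^2$ | $\Delta^2$ | $\Delta^2/d$ |

Two ways of building a certificate account for the table. One removes extreme points of the data one at a time, and achieves $\Delta^2/d$. The other assembles a smooth classifier from ridge functions in all directions, and achieves $\Delta^{(d+3)/4}$ through cancellations that intervals cannot see. The two cross at $d=5$. Our main construction is a dataset on which no network improves substantially on the better of them.

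## 2 Background and Related Work

The first relevant line of work studies relaxations of a *given* network. The triangle relaxation is due to Ehlers (2017), the dual network to Wong & Kolter (2018), and training with intervals was developed by Mirman et al. (2018) and Gowal et al. (2018). Salman et al. (2019) showed that the LP limits a broad family of verifiers. Anderson et al. (2020) and Tjandraatmadja et al. (2020) pass that limit by taking the convex hull of each unit jointly with all its inputs. Our negative results also hold for their relaxation.

A second line asks what a well-chosen network can certify. With enough layers, intervals are universal (Baader et al., 2020; Wang et al., 2022). Baader et al. (2024) proved that no network computing $\max(x_1,x_2)$ is analyzed exactly by the triangle relaxation on all boxes, and Mao et al. (2026) study exactness for multi-neuron relaxations. Failure of exactness does not bound the radius at which separated data can be certified. Jovanović et al. (2022) attribute the practical success of interval training to easier optimization, which plays no part here.

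The closest result is that of Mirman et al. (2021). They show that a one-hidden-layer network that takes *exactly* the values $\pm1$ on $\lceil2/\alpha\rceil+5$ alternating points of a line, spaced by $2$, cannot be certified by intervals at radius $\alpha$. The interpolation requirement matters: without it, every radius below half the separation is certifiable on a line (Appendix A.2). We constrain only the sign of the network, treat the stronger relaxations, and prove matching bounds.

Our techniques draw on convex geometry. The number $d+3$ is familiar from the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023), which Bach (2017) connected to ReLU networks. We borrow the idea of combining local moment cancellation with independent random choices from Bourgain & Lindenstrauss (1988). We use the Radon representation of ReLU networks as in Ongie et al. (2020), and the minimax argument that underlies boosting (Freund & Schapire, 1996). Our obstruction is an approximate, two-sided form of the lift zonoid order (Koshevoy & Mosler, 1998). Boundary curvature, which drives our quadratic rate, also affects approximation under weighted coefficient constraints (Yang & Shi, 2026).

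## 3 The Certifiable Radius of One Hidden Layer

We first write the three bounds for one hidden layer and state the main theorem. We then give its two halves, the construction of certificates and the obstruction to them, and draw consequences for training. The longer proofs are in the appendices.

Throughout, $\sigma(t)=\max(t,0)$ and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 3.1 Three Bounds on the Adversarial Polytope

A *network* is a finite sum
$$f(x)=a_0+\sum_j a_j\,\sigma(w_j^\top x-b_j),\qquad w_j\ne0 .$$
Fix an example $(x,y)$ with $y\in\{\pm1\}$ and a radius $\epsilon>0$. Put $t_j=w_j^\top x-b_j$ and $r_j=\epsilon\|w_j\|_1$. On the ball $\|x'-x\|_\infty\le\epsilon$, the input of unit $j$ ranges over $[t_j-r_j,t_j+r_j]$. Each of the following is a lower bound for $yf$ on this ball.

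The *LP bound* $J^{\rm LP}_\epsilon(f;x,y)$ is the minimum of $y(a_0+\sum_ja_jz_j)$ over all $x'$ in the ball and all $z$ such that each point $(w_j^\top x'-b_j,\,z_j)$ lies in the convex hull of the graph of $\sigma$ over $[t_j-r_j,t_j+r_j]$.

The *dual bound* is the output of the dual network with the slopes $\alpha=u/(u-\ell)$ of Wong & Kolter:
$$J^{\rm dual}_\epsilon=y\Big(a_0+\sum_ja_jD_jt_j\Big)-\epsilon\Big\|\sum_ja_jD_jw_j\Big\|_1-\sum_{j:\,ya_j<0}|a_j|\mu_j . \tag{1}$$
Here $D_j$ is $(t_j+r_j)/(2r_j)$ clipped to $[0,1]$, and $\mu_j=\sigma(r_j^2-t_j^2)/(2r_j)$.

The *interval bound* is
$$J^{\rm box}_\epsilon=ya_0+\sum_{j:\,ya_j>0}|a_j|\,\sigma(t_j-r_j)-\sum_{j:\,ya_j<0}|a_j|\,\sigma(t_j+r_j). \tag{2}$$

We have $J^{\rm dual}_\epsilon\le J^{\rm LP}_\epsilon$ by weak duality. We have $J^{\rm box}_\epsilon\le J^{\rm LP}_\epsilon$ because the LP forces $\sigma(t_j-r_j)\le z_j\le\sigma(t_j+r_j)$.

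A *dataset* is a finite set of labelled points in $[-\frac12,\frac12]^d$. It is *$\Delta$-separated* if points with opposite labels are at $\ell_\infty$ distance at least $\Delta$. For $B\in\{\rm box,dual,LP\}$, it is *$B$-certifiable at radius $\epsilon$* if some network has $J^B_\epsilon>0$ on all its examples. Let $R_B(\Delta,d)$ be the supremum of the radii at which every $\Delta$-separated dataset is $B$-certifiable.

**Theorem 1.** *Let $0<\Delta\le1$.*

*(a) For every $d\ge2$,*
$$\frac{\Delta^2}{2d}\le R_{\rm box}\le\frac{12\Delta^2}{d}.$$

*(b) For $2\le d\le5$,*
$$c\,\Delta^{(d+3)/4}\le R_{\rm dual}\le R_{\rm LP}\le C\,\Delta^{(d+3)/4}\log^{1/4}(2/\Delta).$$

*(c) For $d\ge6$,*
$$\frac{\Delta^2}{2d}\le R_{\rm LP}\le\frac{C\Delta^2}{d},\qquad \frac{\Delta^2}{8d\log(6d)}\le R_{\rm dual}\le R_{\rm LP}.$$

### 3.2 Constructing Certificates via Duality

Because width is free, it is enough to certify the data on average, provided we can do so for every weighting.

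**Lemma 1.** *Let $B\in\{\rm box,dual\}$. Suppose that for every nonzero vector $p\ge0$ some network satisfies $\sum_ip_iJ^B_\epsilon(f;x_i,y_i)>0$. Then the dataset is $B$-certifiable at radius $\epsilon$.*

We respond to a weighting with one of three networks: a single unit that cuts off an extreme point, a sum of exponential ridge functions, or a Gaussian kernel classifier decomposed into ridge functions.

**Theorem 2.** *Every $\Delta$-separated dataset, with $0<\Delta\le 1$, is*

*(a) box-certifiable at every radius $\epsilon<\Delta^2/(2d)$;*

*(b) dual-certifiable at every radius $\epsilon\le\Delta^2/(8d\log(6d))$;*

*(c) dual-certifiable at every radius $\epsilon\le c\,\Delta^{(d+3)/4}$, if $2\le d\le5$.*

This gives all the lower bounds in Theorem 1. Part (b) needs its own proof because the dual bound can be worse than the interval bound.

### 3.3 Blocking Certificates via Convex Order

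For the LP, define
$$\underline\sigma_r(t)=\sigma(t),\qquad \overline\sigma_r(t)=\tfrac12\sigma(t-r)+\tfrac12\sigma(t+r).$$
These are the lowest and highest values that the relaxation allows a unit to take at the unperturbed input. For intervals, define instead $\underline\sigma_r(t)=\sigma(t-r)$ and $\overline\sigma_r(t)=\sigma(t+r)$. In both cases $\underline\sigma_r$ is nonincreasing in $r$ and $\overline\sigma_r$ is nondecreasing in $r$.

**Definition.** Finitely supported probability measures $P,Q$ on the cube form a *blocking pair at radius $\epsilon$* if, for all $w$ and $b$, with $t=w^\top x-b$ and $r=\epsilon\|w\|_1$,
$$\mathbb E_P\,\underline\sigma_r(t)\le\mathbb E_Q\,\overline\sigma_r(t)\qquad\text{and}\qquad\mathbb E_Q\,\underline\sigma_r(t)\le\mathbb E_P\,\overline\sigma_r(t). \tag{3}$$

We say *LP-blocking* or *box-blocking* according to the functions used. A blocking pair remains blocking at every larger radius. Its *data distribution* draws $y=\pm1$ uniformly, and then $x\sim P$ if $y=1$ and $x\sim Q$ otherwise. The pair is $\Delta$-separated if the support of this distribution is.

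**Lemma 2.** *On the data distribution of a $B$-blocking pair at radius $\epsilon$, every network has $\mathbb E\,J^B_\epsilon\le0$.*

The dependence on dimension comes from a product construction.

**Lemma 3.** *A $\Delta$-separated blocking pair at radius $\epsilon$ in dimension $d_0$ yields a $\Delta$-separated blocking pair of the same kind at radius $\epsilon/\lfloor d/d_0\rfloor$ in every dimension $d\ge d_0$.*

**Theorem 3.** *For $0<\Delta\le1$ there are $\Delta$-separated pairs that are*

*(a) box-blocking at radius $4\Delta^2$ in dimension $2$;*

*(b) LP-blocking at radius $C\Delta^{(d+3)/4}\log^{1/4}(2/\Delta)$ in each dimension $2\le d\le5$;*

*(c) LP-blocking at radius $C\Delta^2$ in dimension $6$.*

Since $\lfloor d/2\rfloor\ge d/3$ for $d\ge2$ and $\lfloor d/6\rfloor\ge d/11$ for $d\ge6$, the upper bounds in Theorem 1 follow from Theorem 3 and Lemmas 2 and 3.

### 3.4 Consequences for Robust Training

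**Collapse of the robust loss.** For two classes, the robust cross-entropy loss of Wong & Kolter is $\log(1+e^{-J})$. This is convex and decreasing in $J$, so Lemma 2 and Jensen's inequality give the following.

**Corollary 1.** *Suppose $\epsilon$ exceeds the upper bound on $R_{\rm LP}$ in Theorem 1. Then there is a finitely supported $\Delta$-separated distribution on which every network has robust loss at least $\log2$ under each of the three bounds. The zero network attains this value.*

If also $\epsilon<\Delta/2$, the perturbation balls of the two classes form disjoint compact sets. By universal approximation, some network then has true worst-case loss arbitrarily close to zero on the same distribution.

**Other relaxations of single units.** Suppose a verifier replaces each unit separately by a convex set containing the graph of $x'\mapsto\sigma(w^\top x'-b)$ over the ball. That set contains $(x,\sigma(t))$. It also contains $(x,\frac12\sigma(t-r)+\frac12\sigma(t+r))$, the midpoint of the graph points over $x\pm\epsilon\operatorname{sign}(w)$. The proof of Lemma 2 uses nothing else about the LP. Hence our upper bounds on $R_{\rm LP}$, and Corollary 1, hold for every such verifier.

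**A second hidden layer.** The obstruction disappears with one more layer. For $\gamma=\Delta-2\epsilon>0$, consider
$$-\frac\gamma2+\sum_{i:\,y_i=1}\sigma\Big(\gamma-\sum_{l=1}^d\big[\sigma(x_l-x_{il}-\epsilon)+\sigma(x_{il}-x_l-\epsilon)\big]\Big).$$
On the ball around a positive example $x_i$, the inner units of term $i$ are all off, so the output is at least $\gamma/2$. On the ball around a negative example, every term has an inner unit with lower bound at least $\gamma$, so the output is $-\gamma/2$. Interval arithmetic proves both facts.

## 4 Examples

### 4.1 2D Example

Inscribe a regular $2n$-gon in the circle of radius $\frac12$, with a vertex on the horizontal axis. Let $P$ and $Q$ be uniform on its even and odd vertices. The side length is $\ell=\sin(\pi/2n)$, and each vertex $v_j$ is at distance $\ell^2$ from the midpoint of its two neighbours. For $\epsilon=\ell^2/2$, convexity therefore gives
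$$\sigma\big(t(v_j)-r\big)\le\tfrac12\sigma\big(t(v_{j-1})+r\big)+\tfrac12\sigma\big(t(v_{j+1})+r\big).$$
Averaging over even $j$, and over odd $j$, shows that the pair is box-blocking.

If $\Delta\le1/\sqrt2$, take the largest $n$ with $\ell\ge\sqrt2\Delta$. The pair is then $\Delta$-separated and $\ell\le2\sqrt2\Delta$, so $\epsilon\le4\Delta^2$. Otherwise take $n=1$, which gives separation $1$ and $\epsilon=\frac12\le4\Delta^2$. This proves Theorem 3(a). By Theorem 2(c), the dual bound can certify the same polygon at radius $c\Delta^{5/4}$.

### 4.2 Parity

Let $P$ and $Q$ be uniform on the two pairs of opposite corners of the square. Under either measure, $w^\top x$ has mean zero and is bounded in absolute value by $r=\|w\|_1/2$. With the LP functions,
$$\mathbb E_P\,\sigma(t)\le\overline\sigma_r(-b)\le\mathbb E_Q\,\overline\sigma_r(t),$$
and the same holds with $P$ and $Q$ exchanged. So this $1$-separated pair is LP-blocking at radius $\frac12$.

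For even $d$, Lemma 3 turns the pair into the parity function on the vertices of the cube. Parity therefore has no LP certificate at radius $1/d$, although it has a robust network at every radius below $\frac12$.

### 4.3 Discussion

These results concern the worst dataset with a given separation. On a particular dataset the LP may be much better than intervals in any dimension. Our hard distributions are weighted, and their points of equal label may be close together. Our positive results give no useful bound on the weights, so they describe what training could reach in principle.

## 5 Conclusion

We have determined the radius that one hidden layer can always certify with the convex outer adversarial polytope. The relaxation has a polynomial advantage over intervals in dimensions two, three and four, and at most a constant advantage from dimension six on.

Two directions remain. The first is to close the logarithmic gaps, namely $\log^{1/4}(2/\Delta)$ for $d\le5$ and $\log d$ for the dual bound. The second is to pass from loss to error. We show that the robust loss cannot improve on the zero network and that some example stays uncertified. We do not show that a constant fraction of the examples must stay uncertified.

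## A Constructing Certificates

### A.1 Proof of Lemma 1

Add two networks by pooling their units and adding their constants, and scale a network by scaling $a_0$ and all $a_j$. The bounds (1) and (2) are superadditive and positively homogeneous under these operations. Hence
$$\{v:\ \text{some network has }J^B_\epsilon(f;x_i,y_i)\ge v_i\text{ for all }i\}$$
is a convex cone. If the dataset is not certifiable, this cone misses the open positive orthant. A separating hyperplane then gives a nonzero $p\ge0$ with $\sum_ip_iJ^B_\epsilon(f;x_i,y_i)\le0$ for every network. ∎

### A.2 Proof of Theorem 2(a)

Fix $p$ and discard the examples with $p_i=0$. If only one label remains, a constant network suffices. Otherwise let $(x_*,y_*)$ be a remaining example with $|x_*|$ largest, so $x_*\ne0$. Every remaining $x$ of the opposite label satisfies
$$x_*^\top(x_*-x)=\tfrac12\big(|x_*|^2-|x|^2+|x_*-x|^2\big)\ge\Delta^2/2 .$$
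Take $f(x)=y_*\,\sigma(x_*^\top x-|x_*|^2+\Delta^2/4)$. Its unit has $r\le\epsilon d/2<\Delta^2/4$. So (2) is positive at $x_*$, nonnegative on the class of $x_*$, and zero on the other class. Apply Lemma 1. ∎

When $d=1$, the rightmost remaining point and the unit $y_*\sigma(x-x_*+\Delta/2)$ work for every $\epsilon<\Delta/2$.

### A.3 Ridge Functions and Gaussian Energy

**Lemma 4.** *Let $F(x)=\int g_w(w^\top x)\,d\nu(w)$, where $\nu$ is a finite measure of compact support and $g_w,g_w',g_w''$ are jointly continuous. Put $r_w=\epsilon\|w\|_1$. For every dataset there is a network such that, on each example,*
$$J^{\rm dual}_\epsilon\ge yF(x)-\epsilon\|\nabla F(x)\|_1-2\int r_w^2\max_{|b-w^\top x|\le r_w}|g_w''(b)|\,d\nu(w).$$

*Proof.* In (1) we have
$$0\le\sigma(t_j)-D_jt_j\le\mu_j\le r_j/2,\qquad\big|D_j-\mathbf 1[t_j>0]\big|\le\tfrac12 .$$
If $|t_j|\ge r_j$, then $\mu_j=0$ and $D_j=\mathbf 1[t_j>0]$. So every network satisfies
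$$J^{\rm dual}_\epsilon\ge yf(x)-\epsilon\Big\|\sum_ja_j\mathbf 1[t_j>0]w_j\Big\|_1-\sum_j|a_j|r_j\mathbf 1[|t_j|<r_j]. \tag{4}$$

Choose $T$ so that all the numbers $w^\top x_i\pm r_w$ lie in $(-T,T)$. On this interval,
$$g_w(t)=g_w(-T)+g_w'(-T)\,\sigma(t+T)+\int_{-T}^Tg_w''(b)\,\sigma(t-b)\,db .$$
This writes $F$ as a constant plus an integral of units. For that integral, the three terms of (4) become $yF(x)$, $\epsilon\|\nabla F(x)\|_1$, and
$$\int r_w\int_{|b-w^\top x|<r_w}|g_w''(b)|\,db\,d\nu(w).$$

On a finite dataset these terms are determined by finitely many integrals of quantities that are positively homogeneous in a unit's coefficient. By Carathéodory's theorem for integrals, the integral of an integrable $\mathbb R^n$-valued function is a finite nonnegative combination of its values. So a finite network has exactly the same three terms on every example. ∎

From now on let $\eta^2=\Delta^2/(4\log(6d))$ and $k(z)=e^{-|z|^2/(2\eta^2)}$. For nonzero $p\ge0$ define
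$$E(p)=\sum_{i,j}p_ip_j\,k(x_i-x_j)>0,\qquad E_\pm(p)=\sum_{i,j}p_ip_j\,y_iy_j\,k(x_i-x_j).$$

**Lemma 5.** *On a $\Delta$-separated dataset, $E/2\le E_\pm\le E$. Moreover,*
$$\sum_{i,j}p_ip_j\,e^{-|x_i-x_j|^2/(4\eta^2)}\le2^{d/2}E .$$

*Proof.* We have $E=(2\pi)^{-d}\int\hat k(\xi)\,|\sum_jp_je^{-\mathrm i\xi^\top x_j}|^2d\xi$. Doubling the variance of a Gaussian kernel in one coordinate multiplies its Fourier transform pointwise by at most $\sqrt2$. It therefore multiplies the energy by at most $\sqrt2$. Doing this in every coordinate proves the last claim.

Let $k_l$ be $k$ with its variance doubled in coordinate $l$. If $|z_l|\ge\Delta$, then
$$k(z)\le e^{-\Delta^2/(4\eta^2)}k_l(z)=k_l(z)/(6d).$$
Summing over $l$, the pairs with opposite labels contribute at most $\sqrt2E/6\le E/4$ to $E$. Hence $E_\pm\ge E/2$. The bound $E_\pm\le E$ is immediate. ∎

### A.4 Proof of Theorem 2(b)

Given $p$, put $q_i=p_ie^{|x_i|^2/(2\eta^2)}$ and
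$$F(x)=\sum_jq_jy_j\exp\Big(\frac{x_j^\top x-|x_j|^2/2}{\eta^2}\Big)=e^{|x|^2/(2\eta^2)}\sum_jq_jy_j\,k(x-x_j).$$
Term $j$ has the form $g_j(w_j^\top x)$, where $w_j=x_j/\eta^2$ and $g_j''=g_j'=g_j$. Also $r_{w_j}\le\epsilon d/(2\eta^2)\le\frac14$. The two subtracted terms in Lemma 4 therefore total at most
$$\Big(\tfrac14+\tfrac18e^{1/4}\Big)\sum_j|g_j(w_j^\top x)|\le0.42\sum_j|g_j(w_j^\top x)| .$$
Summing with the weights $p_i$ gives
$$\sum_ip_iJ^{\rm dual}_\epsilon(f;x_i,y_i)\ge E_\pm(q)-0.42\,E(q)>0$$
by Lemma 5. Apply Lemma 1. ∎

### A.5 Proof of Theorem 2(c)

Here $d\le5$, so $\eta\asymp\Delta$, and we may assume $\epsilon\sqrt d\le\eta$. Given $p$, take $F(x)=\sum_jp_jy_jk(x-x_j)$. Fourier inversion in polar coordinates gives $F(x)=\int_{S^{d-1}}g_w(w^\top x)\,dw$ with the real, smooth profiles
$$g_w(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|s|^{d-1}\hat F(sw)\,e^{\mathrm ist}\,ds .$$
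We sum the inequality of Lemma 4 with the weights $p_i$ and bound its three terms.

**Value and gradient.** The first term is $E_\pm\ge E/2$. Since $\|\nabla k(z)\|_1\le C\eta^{-1}e^{-|z|^2/(4\eta^2)}$, Lemma 5 bounds the second by $C\epsilon E/\eta$.

**Curvature.** Define
$$G(w,b)=|g_w''(b)|+\eta|g_w'''(b)|,\qquad S(w,b)=\eta^{-1}\sum_ip_i\mathbf 1[|w^\top x_i-b|\le\eta].$$
On an interval of length $2\eta$, the maximum of $|g_w''|$ is at most $\eta^{-1}$ times the integral of $G(w,\cdot)$ over that interval. Since $r_w\le\epsilon\sqrt d\le\eta$, the third term is at most
$$2d\epsilon^2\iint GS\,db\,dw\le2d\epsilon^2\|G\|_2\|S\|_2 .$$

Write $\hat F=\hat k\hat\lambda$, where $\lambda=\sum_jp_jy_j\delta_{x_j}$ and $\hat k(\xi)=(2\pi)^{d/2}\eta^de^{-\eta^2|\xi|^2/2}$. For $n=2,3$, Plancherel's theorem gives
$$\iint|g_w^{(n)}|^2\,db\,dw\le C\int|\xi|^{d-1+2n}\,\hat k^2|\hat\lambda|^2\,d\xi\le C\sup_\xi\big(|\xi|^{d-1+2n}\hat k\big)\,E_\pm\le C\eta^{1-2n}E .$$
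Thus $\|G\|_2^2\le C\eta^{-3}E$.

Next divide space into grid cubes $V$ of side $\eta$, and let $p(V)$ be the total weight in $V$. Since $k\ge e^{-d/2}$ on pairs within a cube, $\sum_Vp(V)^2\le CE$. A slab of width $2\eta$ meets at most $C\eta^{1-d}$ occupied cubes. By Cauchy–Schwarz,
$$S(w,b)^2\le C\eta^{-1-d}\sum_{V\text{ meeting the slab}}p(V)^2 .$$
For fixed $w$, each cube meets the slab for a set of $b$ of length at most $C\eta$. Hence $\|S\|_2^2\le C\eta^{-d}E$.

Altogether,
$$\sum_ip_iJ^{\rm dual}_\epsilon(f;x_i,y_i)\ge E\Big(\tfrac12-C\epsilon/\eta-C\epsilon^2\eta^{-(d+3)/2}\Big),$$
which is positive for $\epsilon\le c\eta^{(d+3)/4}$. Apply Lemma 1. ∎

## B Blocking Pairs

### B.1 Proofs of Lemmas 2 and 3

*Lemma 2.* For both bounds,
$$J^B_\epsilon\le ya_0+\sum_{j:\,ya_j>0}|a_j|\,\underline\sigma_{r_j}(t_j)-\sum_{j:\,ya_j<0}|a_j|\,\overline\sigma_{r_j}(t_j).$$
For intervals this is (2). For the LP, the right side is the objective value at a feasible point with $x'=x$. Take expectations. The constant term cancels, and by (3) each unit contributes a nonpositive amount. ∎

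*Lemma 3.* Let $m=\lfloor d/d_0\rfloor$. Concatenate $m$ independent draws from the data distribution, pad with zeros, and label the result by the product of the $m$ labels. Let $P',Q'$ be the two class distributions. Points of opposite label have opposite labels in some block, so the new pair is $\Delta$-separated.

Given $w$, choose a block whose part of $w$ has $\ell_1$ norm at most $\|w\|_1/m$. The other blocks and their labels have the same joint law under $P'$ and $Q'$. Conditionally on them, the chosen block has law $P$ under one of $P',Q'$ and law $Q$ under the other. Apply (3) to this block, absorbing the other blocks into $b$. Then use monotonicity in $r$ and average. ∎

### B.2 The Construction for Theorem 3(b) and (c)

Let $2\le d\le6$. We work in the Euclidean unit ball and rescale at the end. For small $h$, put $L=\log(1/h)$ and
$$\epsilon=\begin{cases}Kh^{(d+3)/4}L^{1/4},&d\le5,\\ Kh^2,&d=6.\end{cases}$$
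Here $K$ is a large absolute constant. The constants $c,C$ below do not depend on $K$, and $h$ is small enough in terms of $K$. In particular, $Kh^2\le\epsilon\le h/100$.

**A pattern on a cap.** For $z\in S^{d-1}$, let $\operatorname{cap}(z)=\{u\in S^{d-1}:|u-z|\le3h\}$. For $j=0,\dots,4$, let $\pi_{z,j}$ be the probability measure on the sphere that is invariant under orthogonal maps fixing $z$ and makes $|u-z|^2$ uniform on $[2jh^2,(2j+1)h^2]$. Set
$$\lambda_z=\sum_{j=0}^4(-1)^j\binom4j\pi_{z,j}.$$
This signed measure is supported in $\operatorname{cap}(z)$ and has total variation $16$.

It also annihilates all polynomials of degree at most $3$. Averaging such a polynomial over the orthogonal maps fixing $z$ gives, on the sphere, a polynomial of degree at most $3$ in $z^\top u=1-|u-z|^2/2$. A fourth difference annihilates that polynomial.

**Cells.** Let $Z$ be a maximal $8h$-separated subset of the sphere. For integers $0\le m\le1/(4h)-1$, let
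$$I_m=[1-(2m+1)h,\ 1-2mh]\subset[\tfrac12,1],$$
and let $O_m$ be a rotation, to be chosen later. For $z\in O_mZ$, the *cell* $(m,z)$ is the set $\{su:s\in I_m,\ u\in\operatorname{cap}(z)\}$. It carries the signed measure defined by
$$\int F\,d\lambda_{m,z}=h^{d-1}\int_{I_m}\frac{1-s}{s^4}\int F(su)\,d\lambda_z(u)\,ds . \tag{5}$$

With signs $\xi_{m,z}=\pm1$ to be chosen later, put $\lambda=\sum\xi_{m,z}\lambda_{m,z}$. The cells are disjoint, so $M=|\lambda|$ does not depend on the signs. Its total mass is at most $C$. The measure $\lambda$ annihilates affine functions. Its positive and negative parts will be the two classes.

### B.3 Every Hyperplane Produces Slack

Let $\Lambda(t)=\frac12\sigma(\epsilon-|t|)$. This equals $\overline\sigma_\epsilon(t)-\sigma(t)$ for the LP functions.

**Lemma 6.** *The rotations can be chosen so that, for all unit vectors $w$ and all $b\in[0,1]$,*
$$\int\Lambda(w^\top x-b)\,dM\ge c\,\epsilon^2(1-b+\epsilon)^{(d+1)/2}.$$

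*Proof.* Let $U$ be the union over $z\in Z$ of the supports of $\pi_{z,1}$. Each support has area $\asymp h^{d-1}$, and on it $h^{d-1}\pi_{z,1}$ has density at least $c$ with respect to surface measure $du$. Hence $dM\ge c(1-s)\,ds\,du$ on $I_m\times O_mU$.

Put $b_0=b-\epsilon/4$ and $\tau=1-b_0$, so that $\tau\asymp1-b+\epsilon$. Since $\Lambda\ge\epsilon/4$ on $[-\epsilon/2,\epsilon/2]$, it suffices to prove
$$\sum_m\int_{I_m}\int_{O_mU}(1-s)\,\mathbf 1\big[|s\,w^\top u-b|\le\epsilon/2\big]\,du\,ds\ge c\,\epsilon\,\tau^{(d+1)/2}. \tag{6}$$
Let $\tau_0$ be a small absolute constant.

**Case $\tau\le\tau_0$.** Here any rotations work. The window $[1-\tau/2,1-\tau/16]$ contains disjoint intervals, each inside some $I_m$, each of length at least $\min(\tau,h)/4$, and of total length at least $c\tau$. Take $[1-\tau/2,1-\tau/4]$ if $\tau\le2h$, take $[1-h,1-h/2]$ if $2h<\tau\le8h$, and otherwise take all the $I_m$ that lie inside the window.

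Fix one such interval $I\subset I_m$, of length $\ell$. Since $\tau\ge\epsilon/4$, we have $\ell\ge\epsilon/16$. Consider the zone
$$A=\{u:\ b_0/(w^\top u)\in I\}=\{u:\ |u-w|\in R(I)\},\qquad R(s)=\sqrt{2(1-b_0/s)} .$$
On the window, $R\asymp\sqrt\tau$ and $R'\asymp1/\sqrt\tau$. So $A$ has width $\asymp\ell/\sqrt\tau$ and area $\asymp\ell\,\tau^{(d-3)/2}$. Because $Kh^2/4\le\tau\le\tau_0$, the width is at least $c\,h\min(\sqrt K,\tau_0^{-1/2})$. This exceeds $100h$ when $K$ is large and $\tau_0$ is small.

Every point in the middle third of $A$ is within $8h$ of a point of $O_mZ$, whose cap then lies inside $A$. Comparing areas, $A$ contains at least $c\operatorname{area}(A)/h^{d-1}$ such caps. Thus $O_mU$ covers a constant fraction of $A$.

For $u\in A$, the radii $s\in I$ within $\epsilon/4$ of $b_0/(w^\top u)$ have measure at least $\epsilon/16$. They satisfy $|s\,w^\top u-b|\le\epsilon/2$ and $1-s\ge\tau/16$. So $I$ contributes at least $c\,\epsilon\,\ell\,\tau^{(d-1)/2}$ to the left side of (6). Summing over the intervals proves (6).

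**Case $\tau>\tau_0$.** We need a lower bound of $c\epsilon$. Choose the rotations independently and uniformly. Use only the shells with $I_m\subset[1-\tau_0/2,1-\tau_0/4]$, of which there are at least $c/h$. For $s$ in such a shell, the condition $|s\,w^\top u-b|\le\epsilon/4$ confines $w^\top u$ to an interval of length $\asymp\epsilon$ inside $[-\frac12,1-\tau_0/4]$. This defines a zone of area $\asymp\epsilon$.

Let $Y_m$ be the measure of the pairs $(s,u)\in I_m\times O_mU$ that satisfy this condition. The $Y_m$ are independent and lie in $[0,C\epsilon h]$. Their means are at least $c\epsilon h$, because $U$ covers a constant fraction of the sphere. By Hoeffding's inequality, $\sum_mY_m\ge c\epsilon$ except with probability $e^{-c/h}$.

An $\epsilon/8$-net of the pairs $(w,b)$ in this case has $h^{-O(1)}$ elements, so some choice of rotations works on the whole net. Widening the tolerance from $\epsilon/4$ to $\epsilon/2$ covers all $(w,b)$. Since $1-s\ge\tau_0/4$ on these shells, (6) follows. ∎

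### B.4 No Unit Correlates with the Labels

**Lemma 7.** *For any rotations, the signs can be chosen so that, for all unit vectors $w$ and all $b\in[-\frac14,1]$,*
$$\Big|\int\sigma(w^\top x-b)\,d\lambda\Big|\le CK^{-2}\epsilon^2(1-b+h^2)^{(d+1)/2}.$$

*Proof.* Write $\rho=\sqrt{1-b+h^2}\ge h$ and $H=\{x:w^\top x=b\}$. The intersection of $H$ with the unit ball is a disc of radius at most $\sqrt2\rho$.

**One cell.** We claim that
$$\Big|\int\sigma(w^\top x-b)\,d\lambda_{m,z}\Big|\le Ch^{d+1}\rho^4 . \tag{7}$$
Call $s\in I_m$ *crossing* if $s\cdot\operatorname{cap}(z)$ meets $H$. For any other $s$, the integrand is affine on the cap, and the inner integral in (5) vanishes.

Suppose $b\ge\frac12$. If $s\,w^\top u=b$, then $s\ge b$ and $w^\top u\ge b$. Hence $1-s\le\rho^2$ and $|u-w|\le\sqrt2\rho$. The whole cap then lies within $8\rho$ of $w$, so $w^\top u=1-|u-w|^2/2$ varies by at most $Ch\rho$ over the cap.

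It follows that the crossing radii $s=b/(w^\top u)$ lie in an interval of length $Ch\rho$. For each of them, the inner integral is at most $Ch\rho$ in absolute value, and $(1-s)/s^4\le C\rho^2$. This gives (7).

If $b<\frac12$, then $\rho\asymp1$. In that case (7) follows because $I_m$ has length $h$ and the cap has diameter at most $6h$.

**Random signs.** The points $(1-2mh)z$, one in each cell, are $2h$-separated. If a cell meets $H$, its point is within $4h$ of the disc. So at most $C(\rho/h)^{d-1}$ cells contribute.

Choose independent uniform signs. Hoeffding's inequality and a union bound over an $h^{12}$-net of pairs $(w,b)$ give signs for which
$$\Big|\int\sigma(w^\top x-b)\,d\lambda\Big|\le C\sqrt L\,\Big(\frac\rho h\Big)^{(d-1)/2}h^{d+1}\rho^4=C\sqrt L\,\Big(\frac\rho h\Big)^{(5-d)/2}h^4\rho^{d+1} \tag{8}$$
on the net. The left side is $C$-Lipschitz in $(w,b)$. The right side is at least $h^{11}$ and changes by a bounded factor over distance $h^{12}$. So (8) holds for all $(w,b)$, with a larger $C$.

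For $d\le5$, the right side of (8) is at most $C\sqrt L\,h^{(d+3)/2}\rho^{d+1}$, which proves the lemma. For $d=6$ and $b\le1-h$, it is at most $C\sqrt L\,h^{1/4}\cdot h^4\rho^7\le Ch^4\rho^7$, which also suffices.

**Hyperplanes near the boundary.** It remains to treat $d=6$ and $1-h<b\le1$. Here the bound holds for all signs. Only the shell $m=0$ contributes. For $t=w^\top u\le1$, the substitution $v=1/s$ gives
$$\int_{1-h}^1\frac{1-s}{s^4}\,\sigma(st-b)\,ds=\int_1^\infty(v-1)\,\sigma(t-bv)\,dv=\frac{\sigma(t-b)^3}{6b^2}.$$
Since $\lambda_z$ annihilates cubics, a cell contributes nothing unless its cap meets the set $\{u\in S^{d-1}:w^\top u=b\}$. This set is a $(d-2)$-sphere of radius at most $\sqrt2\rho$, so at most $C(\rho/h)^{d-2}$ caps meet it. On each of them $|t-b|\le Ch\rho$, as shown above. The total is at most
$$C(\rho/h)^{d-2}\,h^{d-1}(h\rho)^3=Ch^4\rho^{d+1}. \qquad\blacksquare$$

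### B.5 Proof of Theorem 3(b) and (c)

Choose the rotations by Lemma 6 and then the signs by Lemma 7. Let $P$ and $Q$ be $(M+\lambda)/2$ and $(M-\lambda)/2$, divided by their common mass.

**The blocking inequalities.** We first prove (3) for unit vectors $w$ with $r=\epsilon$. We have $\sigma(t)-\sigma(-t)=\overline\sigma_\epsilon(t)-\overline\sigma_\epsilon(-t)=t$, and $P$ and $Q$ have the same mean. So replacing $(w,b)$ by $(-w,-b)$ does not change the inequalities, and we may assume $b\ge0$. For $b>1$ their left sides vanish.

For $b\in[0,1]$, the two inequalities together are equivalent to
$$\Big|\int\big(\sigma+\tfrac12\Lambda\big)(w^\top x-b)\,d\lambda\Big|\le\frac12\int\Lambda(w^\top x-b)\,dM . \tag{9}$$
Now $(\sigma+\frac12\Lambda)(t)=\frac12\sigma(t)+\frac14\sigma(t-\epsilon)+\frac14\sigma(t+\epsilon)$. Apply Lemma 7 at the offsets $b$ and $b\pm\epsilon$, noting that an offset above $1$ contributes zero. This bounds the left side of (9) by
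$$CK^{-2}\epsilon^2(1-b+\epsilon)^{(d+1)/2}.$$
By Lemma 6, (9) holds once $K$ is large enough.

**Finite support.** Cut the supports of $P$ and $Q$ into finitely many Borel pieces of diameter at most $\epsilon$. For $X\sim P$ and $Y\sim Q$, let $X'$ and $Y'$ be their conditional means given the piece. Let $\zeta$ be an independent uniform sign. For unit $w$,
$$\mathbb E\,\sigma(w^\top X'-b)\le\mathbb E\,\sigma(w^\top X-b)\le\mathbb E\,\sigma(w^\top Y-b+\epsilon\zeta)\le\mathbb E\,\overline\sigma_{2\epsilon}(w^\top Y'-b).$$
The first step is Jensen's inequality, and the second was just proved. For the third, given the piece, $w^\top(Y-Y')+\epsilon\zeta$ has mean zero and lies in $[-2\epsilon,2\epsilon]$, and a convex function lies below its chord.

The same holds with $X$ and $Y$ exchanged. By homogeneity and $|w|\le\|w\|_1$, the laws of $X'/2$ and $Y'/2$ form an LP-blocking pair at radius $\epsilon$ in the cube.

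**Separation.** Within a cap, directions of opposite sign are at distance at least $(\sqrt8-\sqrt7)h>h/6$. Directions in different caps of one shell are at distance at least $2h$, and radii in different shells differ by at least $h$. Since
$$|su-s'u'|^2=(s-s')^2+ss'|u-u'|^2$$
and $s,s'\ge\frac12$, the supports of $P$ and $Q$ are at distance at least $h/12$. Those of $X'$ and $Y'$ are at distance at least $h/12-2\epsilon\ge h/16$. After halving, the $\ell_\infty$ separation is at least $h/(32\sqrt6)\ge h/80$.

Taking $h=80\Delta$ proves the theorem for all $\Delta$ below an absolute constant. For larger $\Delta$, use the four-point pair of Section 4.2, padded with zeros, and increase $C$. ∎
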